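# Exact independence of summing, long-block and quadratic statistics used in testing random number generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known criteria determine when summing, long-block, short-block and quadratic statistics are independent in the limit. We ask whether this independence can be made exact. For an arbitrary null distribution, groups of summing, long-block and quadratic statistics are shown to be asymptotically independent if and only if they can be approximated arbitrarily well by groups of statistics of the same types, with fixed parameters, that are independent for every sample size. The new statistics have the same limit joint distribution as the old ones and remain independent for every i.i.d. source. The approximation error cannot in general be made zero, and the statement fails for short-block statistics. The proof also shows that a sequence of coin tosses has arbitrarily many nonconstant block factors that are mutually independent for every bias of the coin.

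**Keywords:** exact independence, asymptotic independence, NIST STS, TestU01, summing statistics, long-block statistics, short-block statistics, quadratic statistics, block factors

## 1. Introduction

A battery such as NIST STS [1] or TestU01 [2] applies many tests to one sequence $\varepsilon_1,\dots,\varepsilon_n$. The null hypothesis $H_0$ is that its terms are independent with a given distribution $\mathbf P_0$, usually uniform on $\{0,1\}$ or on $[0,1]$. The levels of the separate tests determine the level of the battery when the tests are independent, and this has motivated much work on their joint behaviour.

Savelov [3, 4, 5] showed that many standard tests use statistics of four types: summing, long-block, short-block and quadratic. He found their limit joint distribution and a criterion for their asymptotic independence; the case of arbitrary $\mathbf P_0$ is treated in [5]. Alhakim [6] diagonalized the limit covariance of overlapping word counts, and Iwasaki [7] made the NIST template tests independent by orthogonalizing their limit distribution. All these results concern the limit $n\to\infty$. Iwasaki also reports a family of independent tests based on parities, due to Sugita [8], which we know only from that description. Sliding sums of parities, however, are independent only in the limit (Example 1).

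This paper asks whether asymptotically independent statistics can be changed slightly, within their types and independently of $n$, so that they become independent for every $n$. For a binary sequence it is not even evident that two independent summing statistics exist. Each of them applies one function to every window of a fixed length, so both use the whole sample. The sequence also cannot be divided between them, because the full shift on two symbols is not a nontrivial direct product [9]. The codes of Keane and Smorodinsky [10] and of Harvey, Holroyd, Peres and Romik [11] do produce independent processes from one source, but their windows are unbounded, so they do not give statistics of these types.

We prove that the answer is positive for summing, long-block and quadratic statistics and for every $\mathbf P_0$ (Theorems 2 and 3). It is negative for short-block statistics, and the approximation error cannot in general be removed (Theorem 4). For equiprobable symbols we also give an explicit independent family with windows of polynomial length (Theorem 1).

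Several tools in the proofs are classical. Cutting a sequence at markers is the method of [10, 11]. Our templates are difference systems of sets in the sense of Levenshtein [12], and the search for them uses Vishkin's duels [13]. We also use unbiased estimates of polynomials [14], in the spirit of simulation from a coin of unknown bias [15], and Elias's extraction of uniform variables [16].

## 2. Basic definitions

We regard the tested sequence as a part of an i.i.d. sequence $(\varepsilon_t)_{t\in\mathbb Z}$ with values in a measurable space $\mathfrak X$. The symbols $\mathbf P$ and $\mathbf E$ refer to $H_0$, and $\mathbf P_p$, $\mathbf E_p$ to an i.i.d. sequence with distribution $p$. Intervals of indices consist of integers.

A **block factor** is a sequence $f=(f_t)_{t\in\mathbb Z}$ of the form
$$f_t=F(\varepsilon_{t+a},\dots,\varepsilon_{t+a+m-1})$$
with $F$ measurable. The interval $[t+a,t+a+m)$ is the *window* of $f_t$. Let $\mathcal H$ be the space of real block factors with $\mathbf Ef_0=0$ and $\mathbf Ef_0^2<\infty$. Put
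$$\langle f,g\rangle=\sum_{t\in\mathbb Z}\mathbf Ef_tg_0,\qquad \|f\|^2=\langle f,f\rangle .$$
If $f\in\mathcal H$ has window length $m$, then for finite $S\subset\mathbb Z$
$$\mathbf E\Big(\sum_{t\in S}f_t\Big)^2\le(2m-1)|S|\,\mathbf Ef_0^2,\qquad \mathbf E\Big(\sum_{t=1}^nf_t\Big)^2=n\|f\|^2+O(1).\tag{1}$$
Shifting the index of a block factor changes neither its inner products nor its independence from other sequences. When a statistic is built from $f$, we therefore take $a=0$.

**Definition 1** (see [5]). Let $f,f^{[1]},\dots,f^{[Q]}\in\mathcal H$ have norm 1.

- A **summing** statistic is $T_{sum}(f)=(n-m+1)^{-1/2}\sum_{t=1}^{n-m+1}f_t$.
- A **long-block** statistic with $N$ blocks is $L^{-1}\sum_{k=1}^N\big(\sum_{t=L(k-1)+1}^{Lk-m+1}f_t\big)^2$, where $L=[n/N]$.
- A **quadratic** statistic is a finite sum $\sum_i\big(\sum_q d(i,q)\,T_{sum}(f^{[q]})\big)^2$ with real $d(i,q)$.
- A **short-block** statistic is Pearson's statistic for $[n/L_{sb}]$ consecutive disjoint blocks of length $L_{sb}$, classified into $K+1$ classes of positive probability.

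Throughout the paper the parameters (the block factors, $N$, $d(i,q)$, $L_{sb}$ and the classes) do not depend on $n$. Vectors of statistics are *asymptotically independent* if their limit joint distribution under $H_0$ is the product of their limit distributions.

**Definition 2.** Functions of the sequence $(\varepsilon_t)$ are **universally independent** if they are mutually independent under $\mathbf P_p$ for every distribution $p$ on $\mathfrak X$.

Independence of block factors always means independence of the entire sequences.

## 3. Examples

**Example 1.** Let $\mathbf P_0$ be uniform on $\{0,1\}$. The $2^{m-1}$ parities
$$f_t=\prod_{j\in B}(2\varepsilon_{t+j}-1),\qquad 0\in B\subset[0,m),$$
are orthonormal in $\mathcal H$, so their summing statistics are asymptotically independent. The set $B=\{0\}$ gives the Monobit statistic $T_{mon}$. The set $B=\{0,1\}$ gives, up to sign, the normalized number of runs $T_{runs}$. No two of these statistics are independent for large $n$. Indeed, one of them attains its maximum on at most $2^{m-1}$ samples, while the number of values of the other tends to infinity.

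**Example 2.** Let $\mathbf P_0$ be uniform on $[0,1]$. Statistics that use disjoint sets of binary digits of the $\varepsilon_t$ are independent under $H_0$. This device does not apply to the sample mean and the centred serial correlation, which correspond to $f_t=\sqrt{12}(\varepsilon_t-\frac12)$ and $g_t=f_tf_{t+1}$. These two statistics are asymptotically independent, but both depend mainly on the leading digits.

## 4. Main results

### 4.1. An explicit independent family

We begin with a special case that has a short proof.

**Theorem 1.** *Let $\mathbf P_0$ be uniform on $\{0,\dots,R-1\}$, $R\ge2$. For every $Q$ there are $Q$ explicit summing statistics with window length $m\le CQ^8$ that are mutually independent under $H_0$ for all $n\ge m$. Here $C$ is an absolute constant.*

For $R=2$ every such family has $m\ge Q$, because for $n=m$ it consists of $Q$ independent nonconstant functions on $2^m$ points. Thus the largest size of an exactly independent family grows polynomially in $m$. By Example 1, the size of an asymptotically independent family can grow exponentially.

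### 4.2. Asymptotic independence can be made exact

In the next two theorems $\mathfrak X$ and $\mathbf P_0$ are arbitrary.

**Theorem 2.** *Let $T_i=(T_{i1},\dots,T_{ir_i})$, $1\le i\le l$, be vectors of summing, long-block and quadratic statistics. Then a) and b) are equivalent.*

*a) The vectors $T_1,\dots,T_l$ are asymptotically independent.*

*b) For every $\delta>0$ there are statistics $T'_{ij}$, of the same types as $T_{ij}$ and with the same numbers of long blocks, such that*
$$\limsup_{n\to\infty}\mathbf E|T'_{ij}-T_{ij}|<\delta\quad\text{for all } i,j,\tag{2}$$
*and the vectors $T'_1,\dots,T'_l$ are universally independent for every $n$ for which they are defined.*

*In b) the vector $(T'_1,\dots,T'_l)$ can be chosen to have the same limit distribution under $H_0$ as $(T_1,\dots,T_l)$.*

**Remark 1.** If tests based on $T'_1,\dots,T'_l$ reject with probabilities $\alpha_1,\dots,\alpha_l$, then at least one of them rejects with probability exactly $1-\prod(1-\alpha_i)$. This holds at all levels, for all sample sizes and for all i.i.d. sources.

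The loss of local power is arbitrarily small. Let $H_1$ be contiguous to $H_0$ and let $\delta'>0$. Then (2) with a sufficiently small $\delta$ gives $\limsup\mathbf P_{H_1}(|T'_{ij}-T_{ij}|>\delta')\le\delta'$, since otherwise a diagonal sequence of these events would contradict contiguity.

Theorem 2 is derived from a statement about entire sequences.

**Theorem 3.** *Let $f^{[1]},\dots,f^{[Q]}\in\mathcal H$ be orthonormal and let $\delta>0$. There are universally independent $g^{[1]},\dots,g^{[Q]}\in\mathcal H$, each taking finitely many values, such that $\|g^{[q]}\|=1$ and $\|g^{[q]}-f^{[q]}\|<\delta$ for all $q$.*

**Remark 2.** Theorems 2 and 3 are existence results. The windows produced by the proof are very long, and we do not estimate them in terms of $\delta$.

### 4.3. Sharpness of Theorem 2

Note that $T_{mon}^2$ is the short-block statistic with $L_{sb}=K=1$.

**Theorem 4.** *Let $\mathbf P_0$ be uniform on $\{0,1\}$.*

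*1) Let $T$ be either $T_{mon}^2$ or a summing statistic with $T-T_{mon}\to0$ in probability. Let $T'$ be a statistic of any of the four types with a nondegenerate limit distribution. Then $T$ and $T'$ are dependent under $H_0$ for all large $n$.*

*2) There is $\delta_0>0$ such that $\liminf\mathbf E|T'-T_{mon}^2|\ge\delta_0$ for every short-block statistic $T'$ other than $T_{mon}^2$.*

Thus, for the pair $(T_{mon},T_{runs})$, the limit in (2) cannot be zero. For the pair $(T_{mon}^2,T_{runs})$, with the first member regarded as a short-block statistic, a) holds and b) fails.

## 5. Proofs

### 5.1. Templates. Proof of Theorem 1

For an integer $D\ge2$ put
$$A_0=\{iD:0\le i\le2D\},\qquad A_1=\{D^2+j(D+1):1\le j\le D\},\qquad A=A_0\cup A_1 .$$
The sets $A_0$ and $A_1$ are disjoint, $|A|=3D+1$, and $A\subset[0,2D^2+D]$.

The *$D$-template* of a block factor $\xi$ is the $\{0,1\}$-valued block factor $V$ such that $V_s=1$ if and only if $\xi=0$ on $s+A_0$ and $\xi=1$ on $s+A_1$. For $0\le k<D$ and $1\le j\le D$ we have
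$$kD+j=\big(D^2+j(D+1)\big)-(D+j-k)D\in A_1-A_0 .$$
Hence
$$\text{if }0<|s-s'|\le D^2,\text{ then }V_s=1\text{ and }V_{s'}=1\text{ require different values of some }\xi_t.\tag{3}$$
If $\xi_t$ has window $[t,t+\Delta)$ and $D\ge2\Delta$, then $V_s$ has window $[s,s+3D^2)$.

To prove Theorem 1, take a prime $P\in[6Q^2,12Q^2]$ and put $\Delta=2P^2$, $D=2\Delta$. The numbers $2Pk+(k^2\bmod P)$, $0\le k<P$, lie in $[0,\Delta)$ and have distinct nonzero differences [17]. Choose disjoint sets $B_1,\dots,B_Q$, each consisting of $6Q$ of these numbers. For $(t,q)\ne(t',q')$ the sets $t+B_q$ and $t'+B_{q'}$ have at most one common point. Let $M^{[q]}$ be the $D$-template of
$$\xi^{[q]}_t=\sum_{j\in B_q}\varepsilon_{t+j}\bmod R .$$
To prove that the sequences $M^{[q]}$ are independent, it suffices to check that for all finite $S_1,\dots,S_Q\subset\mathbb Z$
$$\mathbf P\big(M^{[q]}=1\text{ on }S_q\text{ for all }q\big)=\prod_q\mathbf P\big(M^{[q]}=1\text{ on }S_q\big).\tag{4}$$

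If some $S_q$ has two points at distance at most $D^2$, both sides vanish by (3). Otherwise, an interval of length $D$ meets at most three of the sets $s+A$, $s\in S_q$, and meets each in at most two points. Consider the linear forms $\xi^{[q]}_t$ with $t\in S_q+A$, $1\le q\le Q$. Each of them shares variables with at most $6Q-1$ others, and shares at most one variable with each. So each form contains a variable that occurs in no other. The forms are therefore independent and uniform, which gives (4).

Finally, put $\alpha=\mathbf EM^{[q]}_0=R^{-3D-1}$ and $m=3D^2=O(Q^8)$. Then $\|M^{[q]}-\alpha\|^2\ge\alpha-(2m-1)\alpha^2>0$. After normalization, the block factors $M^{[q]}-\alpha$ give the required statistics. Theorem 1 is proved.

### 5.2. Universally independent markers

The proof of Theorem 3 has three parts. In this subsection we construct universally independent sequences of markers that can be located by reading a small fraction of the symbols. Subsection 5.3 solves the problem for a single long block. Subsection 5.4 uses the markers to pass from blocks to sliding windows.

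Let $\mathfrak X$ be finite and let $Y$ be a block factor, possibly vector-valued. Let $c_Y(n)$ be the least number $c$ with the following property: for an interval $I$ of length $n$ and any fixed symbols outside $I$, some decision tree determines the whole sequence $Y$ by querying at most $c$ symbols in $I$. Changing the unqueried symbols of $I$ changes neither the run of the tree nor $Y$. The function $c_Y$ is nondecreasing, and $c_{(Y,Y')}\le c_Y+c_{Y'}$.

In Lemmas 1–3 we take $\mathfrak X=\{0,1\}$, and $p$ is the probability of 1.

**Lemma 1.** *Let $\xi$ be a nonconstant $\{0,1\}$-valued block factor with windows $[t,t+\Delta)$, and let $V$ be its $D$-template, where $D\ge2\Delta$. Then $V$ is nonconstant, vanishes on constant sequences, and satisfies*
$$c_V(n)\le53\,\Delta D^{5/3}\,(n/D^2+4).\tag{5}$$

*Proof.* By (3), $V$ vanishes on constant sequences. The windows of the $\xi_a$, $a\in A$, form disjoint clusters. Each cluster is a single window or a pair of overlapping windows, one from $A_0$ and one from $A_1$. For $d\ne0$ the events $\{\xi_0=0,\xi_d=1\}$ and $\{\xi_0=1,\xi_d=0\}$ have equal $\mathbf P_{1/2}$-probabilities. These are positive, since otherwise $\xi_0=\xi_d=\xi_{2d}=\dots$ and $\xi_0$ would be independent of itself. Hence $\mathbf P_{1/2}(V_0=1)>0$.

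For (5) it suffices to determine $D^2$ consecutive values $V_s$ by querying at most $53D^{5/3}$ values of $\xi$. These $V_s$ involve at most $4D^2$ values $\xi_t$. Call $s$ a *candidate* while the answers are consistent with $V_s=1$.

Suppose there are $k\ge2$ candidates. By (3), every pair of them disagrees at some $t$. So there is a $t$ at which $k_0$ candidates require 0 and $k_1$ require 1, where
$$k_0k_1\ge\binom k2\Big/(4D^2)\ge\frac{k^2}{16D^2}.$$
Since $k_0,k_1\le3D$, querying $\xi_t$ removes at least $\max\big(1,k^2/(48D^3)\big)$ candidates. After at most $48D^{5/3}$ such queries fewer than $D^{5/3}$ candidates remain. At most $D^{5/3}$ further queries leave at most one candidate, which is checked with $3D+1\le4D^{5/3}$ queries. ∎

A *subcube of codimension $c$* in $\{0,1\}^n$ is a set obtained by fixing $c$ coordinates.

**Lemma 2.** *Let $3r\le n\le12r$. Let $\Omega\subset\{0,1\}^n$ be a disjoint union of subcubes of codimension at most $r/4$, and let $\Gamma$ be one of them. Then there is $E\subset\Gamma$ such that*
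$$\mathbf P_p(E)=p^r(1-p)^r\,\mathbf P_p(\Omega)\quad\text{for all }p.$$

*Proof.* In each of the subcubes, set the first $r$ free coordinates to 0 and the next $r$ to 1. The union $E'$ of the resulting sets has the required probability. Let $e_j$ be the number of its words with $j$ ones. Then $e_j=0$ unless $r\le j\le n-r$. Rearranging the $2r$ prescribed values gives $\binom{2r}r\ge2^r$ disjoint sets with the same numbers $e_j$, so $e_j\le2^{-r}\binom nj$.

Let $c\le r/4$ be the codimension of $\Gamma$. For $r\le j\le n-r$, the proportion of words with $j$ ones that lie in $\Gamma$ is at least
$$\Big(\frac{r-c}{n}\Big)^c\ge16^{-r/4}=2^{-r}.$$
So for every $j$ we can choose $e_j$ words with $j$ ones in $\Gamma$. Let $E$ consist of the chosen words. ∎

**Lemma 3.** *If $\limsup c_Y(n)/n<1/40$, there is a nonconstant $\{0,1\}$-valued block factor $Z$ such that $Y$ and $Z$ are universally independent.*

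*Proof.* **Step 1: auxiliary markers.** Let $\rho$ be the window length of $Y$. Choose $\Delta$ so large that $c_Y(n)\le n/40$ for $n\ge\Delta$ and $\Delta e^{-\Delta/8}<1$. There is a set $B\subset[0,\Delta)$ with
$$|B|\ge\Delta/4,\qquad |B\mathbin\triangle(B+d)|\ge\Delta/4\quad(0<d<\Delta).$$
Indeed, for a uniformly random $B$ each of these $\Delta$ sets meets $[0,\Delta)$ in a uniformly random subset, so each inequality fails with probability at most $e^{-\Delta/8}$.

Let $V$ be the $D$-template of $\xi_t=\sum_{j\in B}\varepsilon_{t+j}\bmod2$. Put $\ell=\lceil D^{11/6}\rceil$, $r=[D^2/2]$ and
$$W_s=V_s\cdot\big((\varepsilon_s+\dots+\varepsilon_{s+\ell-1})\bmod2\big).$$
Once $V$ is known, $W$ is found by reading the intervals $[s,s+\ell)$ with $V_s=1$. Hence (3) and (5) give, for large $D$,
$$c_{(Y,V)}(\ell)\le\frac{\ell}{40}+O(D^{5/3})<\ell,\qquad c_{(Y,V,W)}(4D^2)\le\frac{D^2}{10}+O(\ell)\le\frac r4.\tag{6}$$
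Fix such a $D$ that also satisfies $D+\Delta+\ell+\rho\le D^2$.

**Step 2: classes of sequences.** Let $t^*$ be the first $t>3D^2$ with $W_t=1$, or $\infty$ if there is none. Put
$$\tau=\min(3D^2+\ell,\ t^*-\rho).$$
Then $3D^2-\rho<\tau\le4D^2$, and so $3r\le\tau\le12r$.

Call two sequences *equivalent* if they have the same $Y$, the same $(W_t)_{t>3D^2}$ (hence the same $\tau$), and the same symbols outside $[0,\tau)$. Identify a class with the set $\Omega\subset\{0,1\}^\tau$ of its restrictions to $[0,\tau)$. Let $\Omega^+\subset\Omega$ be the part on which $W_0=1$ and $W_t=0$ for $0<t\le3D^2$.

We show that $\Omega^+\ne\emptyset$. Start from any sequence in the class, and treat in turn the clusters of windows of the $\xi_a$, $a\in A$. A cluster is an interval of length between $\Delta$ and $2\Delta$, so a tree for $Y$ queries at most $\Delta/20$ of its symbols. By the choice of $B$, the one or two forms $\xi_a$ of the cluster are linearly independent modulo 2 as forms in the unqueried symbols. We can therefore give them any values without changing $Y$. In this way we obtain $V_0=1$. All the changes lie in $[0,3D^2-\rho)$, so we remain in the class.

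Now let $0\le t\le3D^2$ and $V_t=1$. By (6), some symbol in $[t,t+\ell)$ can be flipped without changing $Y$ or $V$. The flip changes $W_t$ and, by (3), no other value of $W$. It takes place in $[0,\tau)$, because $t+\ell\le3D^2+\ell$ and $t^*-t>D^2\ge\ell+\rho$. Such flips bring the sequence into $\Omega^+$.

**Step 3: definition of $Z$.** Both $\Omega$ and $\Omega^+$ are unions of leaves of a tree that determines $(Y,V,W)$ by queries in $[0,\tau)$. By (6) and Lemma 2, there is $E\subset\Omega^+$ with
$$\mathbf P_p(E)=\alpha\,\mathbf P_p(\Omega)\quad\text{for all }p,\qquad\text{where }\alpha=p^r(1-p)^r .$$
Choose one such $E$ for each triple $(\tau,\Omega,\Omega^+)$ that occurs. Let $Z_0$ be the indicator of the event $(\varepsilon_0,\dots,\varepsilon_{\tau-1})\in E$, and define $Z_t$ by shifting. The triple is determined by the symbols in $[-\rho,7D^2)$. Hence $Z$ is a block factor, and $Z_t$ does not depend on the symbols before $t-\rho$.

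If $Z_t=1$, then $W_t=1$. Consequently $Z_0=1$ implies $Z_t=0$ for $0<t\le3D^2$. Moreover, $(Z_t)_{t>3D^2}$ is constant on each class. Its terms with $t<t^*$ vanish, and its terms with $t\ge t^*$ depend only on symbols at positions at least $t^*-\rho\ge\tau$.

Let $0<p<1$; the other two cases are trivial. Given the class, the word $(\varepsilon_0,\dots,\varepsilon_{\tau-1})$ has distribution $\mathbf P_p(\cdot\mid\Omega)$. Therefore
$$\mathbf P_p\big(Z_0=1\mid Y,\,(Z_t)_{t>3D^2}\big)=\alpha .$$
Let $s_1<\dots<s_k$. Removing these points one at a time from the left, we find that $\mathbf P_p(Z_{s_1}=\dots=Z_{s_k}=1\mid Y)$ equals $\alpha^k$ if all gaps exceed $3D^2$, and equals 0 otherwise. These probabilities determine the conditional distribution of $Z$, and they do not depend on $Y$. ∎

**Lemma 4.** *Let $\mathfrak X$ be finite with $|\mathfrak X|\ge2$, and let $Q\ge1$, $\eta>0$. There are universally independent nonconstant $\{0,1\}$-valued block factors $M^{[1]},\dots,M^{[Q]}$, vanishing on constant sequences, such that $M=(M^{[1]},\dots,M^{[Q]})$ satisfies $c_M(n)\le\eta n+C$ for some $C$ and all $n$.*

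*Proof.* Passing to the indicators of one letter, we may assume that $\mathfrak X=\{0,1\}$. Suppose we have $Q$ universally independent nonconstant $\{0,1\}$-valued block factors; for $Q=1$ take $\varepsilon$ itself. By Lemma 1, their $D$-templates with large $D$ have all the stated properties. Taking $\eta<1/40$ and applying Lemma 3 to the vector of these templates, we obtain $Q+1$ universally independent nonconstant $\{0,1\}$-valued block factors. Induction completes the proof. ∎

### 5.3. Independent functions of one block

**Lemma 5.** *Let $p_0$ be a strictly positive distribution on a finite set $\mathfrak Y$. Let $F=(F_1,\dots,F_Q)$ have zero mean and identity covariance matrix under $p_0$. For i.i.d. letters $y_1,y_2,\dots$ put $S_n=n^{-1/2}\sum_{t=1}^nF(y_t)$. For every $\eta>0$ there are $b$ and universally independent functions $\varphi_1,\dots,\varphi_Q$ of $y_1,\dots,y_b$ such that $\mathbf E_{p_0}(\varphi_q-S_{b,q})^2<\eta$ for all $q$.*

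*Proof.* We construct a randomized rounding of $S_n$ whose distribution is a product for every $p$, and then remove the randomization.

**Step 1: smooth rounding.** Let $X$ be standard normal. There are a finite set $\mathcal A\subset\mathbb R$ and strictly positive trigonometric polynomials $\psi_a$, $a\in\mathcal A$, with a common period, such that
$$\sum_a\psi_a=1,\qquad\sum_a\mathbf E\,\psi_a(X)(a-X)^2<\eta .\tag{7}$$
To obtain them, take a fine grid $\mathcal A$ in a long symmetric interval and the periodic tent functions of this grid. Replace these by their Fejér means and mix slightly with the constant $1/|\mathcal A|$.

We treat $p=(p_y)_{y\in\mathfrak Y}$ as a vector of free variables and define the polynomials
$$\beta(p)=\Big(1-\tfrac12\sum_y(p_y-p_{0,y})^2\Big)^k,\qquad\mu_q(p)=\sum_yp_yF_q(y),$$
$$\Sigma_{qq'}(p)=\sum_yp_yF_q(y)F_{q'}(y)-\mu_q(p)\mu_{q'}(p).$$
Write
$$\psi^p_a(x)=\beta(p)\psi_a(x)+\frac{1-\beta(p)}{|\mathcal A|}=\sum_\lambda\gamma_{a,\lambda}(p)e^{i\lambda x},$$
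where $\lambda$ runs over a finite symmetric set of frequencies. For $\mathbf a\in\mathcal A^Q$ and a vector $\omega=(\omega_1,\dots,\omega_Q)$ of frequencies, put
$$H_{\mathbf a,\omega}=\exp\Big(\sum_{q<q'}\omega_q\omega_{q'}\Sigma_{qq'}\Big)\prod_q\gamma_{a_q,\omega_q},\qquad\kappa_{\mathbf a}(p,x)=\sum_\omega H_{\mathbf a,\omega}(p)e^{i\omega\cdot x}.$$

Let $p$ be a probability vector. Then $\kappa_{\mathbf a}(p,x)$ is real. The exponential in $H_{\mathbf a,\omega}$ equals 1 if $\omega=0$ or $p=p_0$. Also $|\gamma_{a,0}|\le1$, and $|\gamma_{a,\lambda}|\le\beta$ for $\lambda\ne0$. Hence
$$\Big|\kappa_{\mathbf a}(p,x)-\prod_q\psi^p_{a_q}(x_q)\Big|\le C\beta(p)\,|p-p_0|$$
with $C$ independent of $k$. The right side tends to zero uniformly as $k\to\infty$, while the product is at least $(\min_{a,x}\psi_a(x))^Q$. Fix $k$ so that, for some $c>0$, all probability vectors $p$ and all $x\in\mathbb R^Q$,
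$$\kappa_{\mathbf a}(p,x)\ge c,\qquad\kappa_{\mathbf a}(p_0,x)=\prod_q\psi_{a_q}(x_q).\tag{8}$$

**Step 2: a product distribution of low degree.** Let $e_q$ be the coordinate vectors of $\mathbb R^Q$, and put
$$\chi_\omega(p)=1+\sum_yp_y\big(e^{i\omega\cdot F(y)/\sqrt n}-1\big),\qquad u_{q,a}=\sum_\lambda\gamma_{a,\lambda}\,\chi_{\lambda e_q}^n .$$
For a probability vector $p$ we have $\chi_\omega(p)^n=\mathbf E_pe^{i\omega\cdot S_n}$. The polynomials $u_{q,a}$ have real coefficients, and $\sum_au_{q,a}=1$ identically.

Uniformly on the complex polydisc $\mathcal D=\{|p_y|\le3\text{ for all }y\}$,
$$n\log\chi_\omega=i\sqrt n\,\omega\cdot\mu-\tfrac12\omega^{\top}\Sigma\,\omega+O(n^{-1/2}).$$
Thus $\chi_\omega^n$ and $u_{q,a}$ are bounded by $e^{O(\sqrt n)}$ on $\mathcal D$. Furthermore,
$$\prod_qu_{q,a_q}=\sum_\omega H_{\mathbf a,\omega,n}\,\chi_\omega^n,\qquad\text{where }H_{\mathbf a,\omega,n}=\chi_\omega^{-n}\prod_q\gamma_{a_q,\omega_q}\chi_{\omega_qe_q}^n,\tag{9}$$
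and $H_{\mathbf a,\omega,n}\to H_{\mathbf a,\omega}$ uniformly on $\mathcal D$.

For a power series $w$ in $p$, let $|w|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative. Let $w^{(d)}$ be the part of $w$ of degree at most $d$. If $w$ is holomorphic near $\mathcal D$, Cauchy's estimates give
$$|w|_1\le C\sup_{\mathcal D}|w|,\qquad|w-w^{(d)}|_1\le C\,2^{-d}\sup_{\mathcal D}|w|.\tag{10}$$

Take $d=\lceil n^{2/3}\rceil$. For all but one $a\in\mathcal A$, obtain $v_{q,a}$ by rounding the coefficients of $u^{(d)}_{q,a}$ to multiples of $3^{-d}$. Define the remaining polynomial by $\sum_av_{q,a}=1$. Then $|v_{q,a}-u_{q,a}|_1\le e^{O(\sqrt n)}2^{-d}$. By (9) and (10),
$$v_{\mathbf a}:=\prod_qv_{q,a_q}=\sum_\omega H^{(d)}_{\mathbf a,\omega,n}\,\chi_\omega^n+r_{\mathbf a},\qquad|r_{\mathbf a}|_1\le e^{O(\sqrt n)}2^{-d}\to0.\tag{11}$$
For large $n$ we have $Qd\le n$, so $r_{\mathbf a}$ is a polynomial of degree at most $n+d$.

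**Step 3: sampling from this distribution.** For a polynomial $w$ of degree at most $j$, define a function $U_jw$ on $\mathfrak Y^j$, linear in $w$, as follows. For the monomial $p_{z_1}\cdots p_{z_i}$, its value at a word is the probability that $i$ letters drawn from the word without replacement spell $z_1\dots z_i$. Then
$$\mathbf E_pU_jw=w(p),\qquad|U_jw|\le|w|_1 .$$
Moreover, $U_jw$ is the only symmetric function with this expectation for all $p$, since the monomials of degree $j$ are linearly independent on the simplex.

On words of length $n+d$ define the real functions
$$\Pi_{\mathbf a}=\sum_\omega\big(U_dH^{(d)}_{\mathbf a,\omega,n}\big)(y_{n+1},\dots,y_{n+d})\,e^{i\omega\cdot S_n}+U_{n+d}\,r_{\mathbf a}.$$
By (11), $\mathbf E_p\Pi_{\mathbf a}=v_{\mathbf a}(p)$.

Let $\hat p$ be the empirical distribution of $y_{n+1},\dots,y_{n+d}$. For a fixed polynomial $w$ we have $U_dw=w(\hat p)+O(1/d)$ uniformly. By (10), $|H^{(d)}_{\mathbf a,\omega,n}-H_{\mathbf a,\omega}|_1\to0$, and $H_{\mathbf a,\omega}$ is a limit of fixed polynomials in the norm $|\cdot|_1$. Therefore, uniformly over all words,
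$$\Pi_{\mathbf a}=\kappa_{\mathbf a}(\hat p,S_n)+o(1).\tag{12}$$
By (8), $\Pi_{\mathbf a}>0$ for large $n$.

By uniqueness, the average of $\Pi_{\mathbf a}$ over all permutations of the letters is $\pi_{\mathbf a}=U_{n+d}v_{\mathbf a}$. Thus $\pi_{\mathbf a}>0$ and $\sum_{\mathbf a}\pi_{\mathbf a}=1$. All values of $\pi_{\mathbf a}$ are multiples of $1/\Lambda$, where
$$\Lambda=3^{Qd}\frac{(n+d)!}{(n+d-Qd)!},\qquad\log\Lambda=O(n^{2/3}\log n).$$

Given $y_1,\dots,y_{n+d}$, draw $\mathbf a$ with probabilities $\pi_{\mathbf a}$. Under $\mathbf P_p$ its distribution is $\prod_qv_{q,a_q}(p)$, so its coordinates are independent for every $p$. Since $S_{n+d}$ is symmetric, (12), (8), the central limit theorem and (7) give
$$\mathbf E_{p_0}(a_q-S_{n+d,q})^2=\sum_{\mathbf a}\mathbf E_{p_0}\Pi_{\mathbf a}\,(a_q-S_{n+d,q})^2\longrightarrow\sum_a\mathbf E\,\psi_a(X)(a-X)^2<\eta.\tag{13}$$
Here we used that $\hat p\to p_0$ and $S_{n+d}-S_n\to0$ in probability, that the $\Pi_{\mathbf a}$ are uniformly bounded, and that $S_{n+d}$ has bounded fourth moments.

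**Step 4: removing the randomization.** Append $Q$ words of length $n'=\lceil n^{3/4}\rceil$, and put $b=n+d+Qn'$. Divide $\mathfrak Y^{n'}$ into classes of words with equal letter counts. Discard fewer than $\Lambda$ words from each class, and split the rest into $\Lambda$ equal numbered parts.

Let $I_q$ be the indicator that the $q$-th appended word was not discarded. Given $I_q=1$, the number of its part is uniform on $\{1,\dots,\Lambda\}$ under every $\mathbf P_p$. Also
$$\mathbf P_{p_0}(I_q=0)\le\Lambda\,(n'+1)^{|\mathfrak Y|}\big(\max_yp_{0,y}\big)^{n'}\to0 .$$

If all $I_q$ vanish, put $\varphi_q=0$ for all $q$. Otherwise use the first undiscarded word to draw $\mathbf a$, and put $\varphi_q=I_qa_q$. Given any nonzero value of $(I_1,\dots,I_Q)$, the vector $\mathbf a$ has the product distribution of Step 3. Hence $(\varphi_q)$ is distributed as $(I_qa_q)$ with all $2Q$ variables independent, and the $\varphi_q$ are universally independent. The required bound follows for large $n$ from (13), because $\mathcal A$ is fixed and $b/n\to1$. ∎

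### 5.4. From blocks to sliding windows

For $f\in\mathcal H$ with windows $[t,t+m)$ and $b\ge m$, put $S_b(f)=b^{-1/2}\sum_{t=1}^{b-m+1}f_t$.

**Lemma 6.** *Let $\mathfrak X$ be finite with $|\mathfrak X|\ge2$, let $\mathbf P_0$ be strictly positive, and let $0<\eta<1/3$. Let $\varphi_1,\dots,\varphi_Q$ be universally independent functions of $\varepsilon_1,\dots,\varepsilon_b$ with $\mathbf E\varphi_q=0$. There are universally independent $g^{[1]},\dots,g^{[Q]}\in\mathcal H$ and numbers $\nu_q\in[1-3\eta,1]$ such that, for every $f$ as above,*
$$\|g^{[q]}\|^2=\nu_q\mathbf E\varphi_q^2,\qquad\big|\langle f,g^{[q]}\rangle-\nu_q\mathbf E\varphi_qS_b(f)\big|\le\frac{2m\,\max|f_0|\;\mathbf E|\varphi_q|}{\sqrt b}.\tag{14}$$

*Proof.* **Step 1: segments and cells.** Take $M$ from Lemma 4 with $c_M(n)\le\eta n/b+C$, and let $\rho$ be its window length. Put $C'=C+1+\rho/b$ and fix an integer $h\ge2QC'b/\eta$.

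Call $s$ a *$q$-node* if $M^{[q]}_s=1$ and $M^{[q]}=0$ on $(s,s+h]$. Distinct $q$-nodes are more than $h$ apart. They occur with positive probability: a word that produces a marker, followed by a long constant word, produces a node. By ergodicity, $q$-nodes almost surely occur on both sides of 0.

Call $[s,s')$ a *$q$-segment* if $s,s'$ are consecutive $q$-nodes and $s'-s\le L^*$. Fix $L^*$ so large that, for each $q$,
$$\mathbf P(0\text{ lies in a }q\text{-segment})\ge1-\eta.\tag{15}$$
Call $[c,c')$ a *cell* if $c,c'$ are consecutive points in the set of nodes of all types and $c'-c\le L^*$. Every segment $G$ is a union of at most $2Q|G|/h$ cells.

**Step 2: free blocks.** The *core* of a cell $[c,c')$ is the possibly empty interval $[c+\rho,c')$. The $\rho$ symbols on either side of a nonempty core belong to no core. On each core run a decision tree that determines $M$ within the bound $c_M$. Choose this tree as a function of the length of the core and these $2\rho$ neighbouring symbols only.

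Divide the core, from the left, into blocks of length $b$, ignoring the remainder. Call a block *free* if the tree queries none of its symbols. A cell of length $j$ has at least $(1-\eta)j/b-C'$ free blocks. By the choice of $h$, every segment $G$ therefore contains at least
$$k(G)=\lceil(1-2\eta)|G|/b\rceil$$
free blocks, wherever the markers of the other types lie. In particular, $k(G)\le|G|/b$.

If $s$ is the left end of a $q$-segment $G$, put
$$g^{[q]}_s=\sqrt b\sum_J\varphi_q(\varepsilon_J),$$
where $J$ runs over the first $k(G)$ free blocks of $G$ and $\varepsilon_J$ is the word on $J$. Otherwise put $g^{[q]}_s=0$. All these rules have bounded range and commute with the shift, so $g^{[q]}$ is a block factor.

**Step 3: independence.** Changing the word on a free block changes neither the run of the tree on its core nor $M$. It therefore leaves all cells, all trees and all free blocks as they were.

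Let $\mathcal F$ be generated by $M$ and the positions of the free blocks. An event of $\mathcal F$ on which given blocks $J_1,\dots,J_k$ are free is thus determined by the symbols outside these blocks. Hence, under every $\mathbf P_p$ and given $\mathcal F$, the words on the free blocks are independent with distribution $p^{\otimes b}$.

It follows that all the variables $\varphi_q(\varepsilon_J)$, over all $q$ and all free $J$, are conditionally independent. So $g^{[1]},\dots,g^{[Q]}$ are conditionally independent. Since $k(G)$ depends only on $|G|$, the conditional distribution of $g^{[q]}$ depends only on $M^{[q]}$. The sequences $M^{[q]}$ are independent, and therefore so are the $g^{[q]}$.

**Step 4: inner products.** Let $\mathcal E_J$ be the event that the block $J$ is used in $g^{[q]}_0$. This event does not depend on $\varepsilon_J$. Put $\nu_q=b\sum_J\mathbf P(\mathcal E_J)$.

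By stationarity, the probability in (15) equals $\mathbf E\big[|G|;\ 0\text{ is the left end of a }q\text{-segment }G\big]$. The number $\nu_q$ is the same expectation with $bk(G)$ in place of $|G|$. Hence $\nu_q\in[1-3\eta,1]$.

Under $H_0$ and given $\mathcal F$, the variables $g^{[q]}_s$ are independent and centred. This gives the first formula in (14). For the second, write
$$\langle f,g^{[q]}\rangle=\sqrt b\sum_J\sum_t\mathbf E\big[\mathbf 1_{\mathcal E_J}\,\varphi_q(\varepsilon_J)\,f_t\big].$$
For a fixed $J$, the terms whose windows miss $J$ vanish. Those whose windows lie in $J$ add up to $\mathbf P(\mathcal E_J)\sqrt b\,\mathbf E\varphi_qS_b(f)$. There are fewer than $2m$ other terms, and each is at most $\mathbf P(\mathcal E_J)\max|f_0|\,\mathbf E|\varphi_q|$ in modulus. Summing over $J$ gives (14). ∎

### 5.5. Proof of Theorem 3

We may assume that all $f^{[q]}_t$ have window $[t,t+m)$. Consider the functions that depend on each of their $m$ arguments only through a finite measurable partition of $\mathfrak X$. As the partition varies, they form a dense set in $L^2(\mathbf P_0^{\otimes m})$. By (1), approximation in $L^2$ implies approximation in $\mathcal H$. After centring and Gram–Schmidt orthonormalization, it is therefore enough to treat such functions. Null parts of the partition can be merged with a part of positive probability, and every i.i.d. sequence in $\mathfrak X$ gives an i.i.d. sequence of parts. So we may assume that $\mathfrak X$ is finite and $\mathbf P_0$ is strictly positive. Since $\|f^{[q]}\|=1$, there are at least two letters.

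By (1), the covariance matrix of the variables $S_{b_0}(f^{[q]})$ tends to the identity as $b_0\to\infty$. Their orthonormalization $F_1,\dots,F_Q$ therefore satisfies $\mathbf E\big(F_q-S_{b_0}(f^{[q]})\big)^2\to0$.

Apply Lemma 5 with $\mathfrak Y=\mathfrak X^{b_0}$ and centre the resulting functions. We obtain universally independent $\varphi_q$ depending on $b=b_0b_1$ symbols for some $b_1$. At most $mb_1$ terms of $S_b(f^{[q]})$ have windows that cross a boundary between blocks of length $b_0$. By (1),
$$\Big(\mathbf E\big(\varphi_q-S_b(f^{[q]})\big)^2\Big)^{1/2}\le\sqrt\eta+o(1),\qquad b_0\to\infty,$$
uniformly in $b_1$.

Now apply Lemma 6. By (14), both $\|g^{[q]}\|^2$ and $\langle f^{[q]},g^{[q]}\rangle$ tend to 1 as $\eta\to0$ and $b_0\to\infty$. Hence $\|g^{[q]}-f^{[q]}\|\to0$. Dividing each $g^{[q]}$ by its norm completes the proof of Theorem 3.

### 5.6. Proof of Theorem 2

Put $B_n(f;u,v)=n^{-1/2}\sum_{un<t\le vn}f_t$. By (1), a summing, a long-block and a quadratic statistic differ by $o(1)$ in $L^1$ from
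$$B_n(f;0,1),\qquad N\sum_{k=1}^NB_n\Big(f;\frac{k-1}N,\frac kN\Big)^2,\qquad\sum_iB_n(\phi_i;0,1)^2\tag{16}$$
respectively, where $\phi_i=\sum_qd(i,q)f^{[q]}$. Call $f$, or the $\phi_i$ in the third case, the *generators* of the statistic.

By the central limit theorem for $m$-dependent variables, any finite family of the $B_n(f;u,v)$ converges to a centred Gaussian family. The limit covariance of $B_n(f;u,v)$ and $B_n(g;u',v')$ is $\langle f,g\rangle$ times the length of the intersection of the real intervals $[u,v]$ and $[u',v']$.

Assume a). Take two statistics from different vectors, and square any that are summing. Their limits are uncorrelated. For centred jointly Gaussian variables, $\operatorname{cov}(X^2,X'^2)=2\operatorname{cov}(X,X')^2$. So the covariance of the two limits is a linear combination, with positive coefficients, of the numbers $\langle f,g\rangle^2$ over pairs of their generators. All these numbers must vanish. Hence the spaces $\mathcal H_i$ spanned by the generators of the vectors $T_i$ are mutually orthogonal.

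Choose an orthonormal basis in each $\mathcal H_i$, modulo elements of norm zero. Apply Theorem 3 to the union $(f^{[q]})$ of these bases, with $\delta_1$ in place of $\delta$. The resulting $g^{[q]}$ are independent, and therefore orthonormal. For $f\in\mathcal H_i$ put
$$f'=\sum_q\langle f,f^{[q]}\rangle\,g^{[q]}.$$
This map preserves inner products, and $\|f'-f\|\le C\delta_1\|f\|$. Moreover, $f'$ involves only those $g^{[q]}$ that correspond to the basis of $\mathcal H_i$.

In summing and long-block statistics replace $f$ by $f'$. Replace a quadratic statistic by $\sum_i\|\phi_i\|^2\,T_{sum}(\phi_i'/\|\phi_i\|)^2$, omitting the terms with $\|\phi_i\|=0$. The vectors $T'_i$ are functions of disjoint subfamilies of $(g^{[q]})$, so they are universally independent for every $n$. The limit joint distribution is unchanged, because the inner products are unchanged. By (1), (16) and the Cauchy–Schwarz inequality, $\limsup\mathbf E|T'_{ij}-T_{ij}|\le C\delta_1$, where $C$ depends only on the original statistics. Taking $\delta_1$ small gives b).

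Conversely, assume b). The joint characteristic function of $T'_1,\dots,T'_l$ factorizes for every $n$. Letting $n\to\infty$ and then $\delta\to0$, we see from (2) that the limit characteristic function of $T_1,\dots,T_l$ factorizes. Theorem 2 is proved.

### 5.7. Proof of Theorem 4

1) Let $\mathcal C$ be the event that $T$ takes the same value as on the sample $(1,\dots,1)$. If $T=T_{mon}^2$, then $\mathcal C$ consists of the two constant samples.

If $T=T_{sum}(f)$, the block factor $f_t-(2\varepsilon_t-1)$ has norm zero. A centred block factor of norm zero has the form $Y_t-Y_{t-1}$ for another block factor $Y$ [18, Theorem 1.6]. On a finite alphabet its partial sums are therefore bounded. So every sample in $\mathcal C$ contains $O(1)$ zeros.

On samples that differ from a given constant sample in $O(1)$ places, each centred sum in the definition of $T'$ equals $cn+O(1)$ for some constant $c$. Hence $|T'|$ tends to 0 or to $\infty$ uniformly on these samples. For large $n$ the event $\mathcal C$ is thus disjoint from $\{1<T'<2\}$. Both events have positive probability, since the limit of $T'$ is standard normal or a nonzero nonnegative combination of independent chi-square variables. So $T$ and $T'$ are dependent.

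2) We have $\mathbf ET'=K$ and $\mathbf ET_{mon}^2=1$, so only the case $K=1$, $L_{sb}\ge2$ needs attention. Write $L=L_{sb}$. Let $\phi$ be the standardized indicator of one of the two classes, and put
$$X_L=L^{-1/2}\sum_{t=1}^L(2\varepsilon_t-1),\qquad\varrho=\mathbf E\phi X_L .$$
Then $(T',T_{mon}^2)$ converges in distribution to $(X'^2,X^2)$, where $X$ and $X'$ are jointly Gaussian, standard, and have correlation $\varrho$.

Note that $\mathbf E(X_L-\varrho\phi)^2=1-\varrho^2$. If $|\varrho|$ could approach 1, some sequence of distributions of $X_L$ with $L\ge2$ would converge to a distribution on at most two points. But every such limit is either normal or the distribution of some $X_L$ with $L\ge2$, which has at least three atoms. Hence $|\varrho|\le\varrho_0$ for an absolute constant $\varrho_0<1$. By Fatou's lemma,
$$\liminf\mathbf E|T'-T_{mon}^2|\ge\min_{|\varrho|\le\varrho_0}\mathbf E|X'^2-X^2|>0 .$$
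Theorem 4 is proved.
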